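# Sharp Minimax Sparse Regression with Gaussian Covariates and an Unknown Error Density via Multiple-Quantile Empirical Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sparse linear quantile regression with independent standard normal covariates and homogeneous errors, when the number $p$ of covariates exceeds the sample size $n$. The error density is fixed and unknown. We assume that its Hellinger modulus decays polynomially, and that it has finite Fisher information or is piecewise log-concave or log-convex. Heavy tails, jumps and poles are allowed. For $s$-sparse coefficients of polynomially bounded norm, and under growth conditions that include $s\log p=o(n)$, we show that the minimax $\ell_2$ error in probability is asymptotic to the solution $\delta_*$ of
$$n\,I(N;\,u+\delta_*N)=s\log(p/s).$$
Here $u$ is the error, $N$ is an independent standard normal variable and $I$ is mutual information. The lower bound holds even if the error density is known. Up to an arbitrarily small relative loss, it is attained without this knowledge by a spike-and-slab quasi-posterior based on a multiple-quantile empirical likelihood. The quasi-posterior is applied once if $p$ is superpolynomial in $n$, and twice otherwise. In the superpolynomial case, $\delta_*/\sqrt s$ is also the sharp signal threshold for selecting the variables with $o(s)$ mistakes. The procedure searches over subsets, and we make no claim of computational efficiency.

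**Keywords:** adaptive estimation, model selection, mutual information, nonregular errors, oracle inequality.

## 1 Introduction

Quantile regression (Koenker, 2005) describes a response through its conditional quantiles and needs no parametric model for the errors. Suppose that
$$y_i=x_i^T\beta_0+u_i,\qquad i=1,\dots,n,\tag{1}$$
where $\beta_0\in\mathbb R^p$ and the $u_i$ are i.i.d. with density $f$, independently of the covariates. The intercept is absorbed into $u_i$. All conditional quantiles then have the same slope, so every quantile level carries information about $\beta_0$.

Xi, Li and Hu (2016) used this observation for Bayesian variable selection. Building on Lazar (2003) and Yang and He (2012), they combined an empirical likelihood (EL; Owen, 2001) for several quantiles with a spike-and-slab prior. Their theory takes the dimension, the levels and the weights to be fixed. They point out that their EL breaks down when $p\ge n$, and they leave open how much can be gained by pooling quantiles. The natural benchmark for the second question is a statistician who is told $f$. We ask how accurate that statistician can be when $p\ge n$, and whether pooled quantiles can be equally accurate.

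Several Bayesian methods handle high dimensions without a parametric error law. Tang and Yang (2022) use an exponentially tilted EL for a prescribed loss. Chang, Tang and Zhu (2025) allow many estimating equations for a parameter of fixed dimension. Chae, Lin and Dunson (2019) put a mixture prior on a smooth symmetric error density. Frequentist methods that pool quantiles include Zou and Yuan (2008) and Bradic, Fan and Wang (2011). These works concern regular models and do not identify a minimax constant for sparse estimation.

For normal errors with variance $\sigma^2$ and independent normal covariates, the minimax squared error is asymptotic to $2\sigma^2s\log(p/s)/n$ (Su and Candès, 2016; Guo et al., 2024). In fixed dimension, adaptation to a density with finite Fisher information is classical (Bickel, 1982). Infinite Fisher information permits faster rates (Ibragimov and Has'minskii, 1981). Adaptation to such rates has recently been studied for symmetric errors by Kao, Xu and Zhang (2024), Compton and Valiant (2025), Compton and Schramm (2026) and Wang and Gao (2026), with guarantees up to constant or logarithmic factors. For a known observation model, mutual information governs support recovery (Scarlett and Cevher, 2017) and all-or-nothing transitions under discrete priors (Reeves, Xu and Zadik, 2019; Luneau, Barbier and Macris, 2020).

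We determine the minimax constant for regular and nonregular errors together, and show that it can be approached without knowing $f$. Let $N$ be standard normal and independent of $u\sim f$. Define
$$\mathcal I(t)=I(N;\,u+\sqrt t\,N),\qquad n\,\mathcal I(\delta_*^2)=s\log(p/s).\tag{2}$$
For independent standard normal covariates, and under the conditions on $f$ and $(n,p,s)$ in Sections 2 and 3, we prove the following.

- No estimator has worst-case error below $(1-\varepsilon)\delta_*$, even if it uses $f$ (Theorem 2).
- A quasi-posterior that does not use $f$ satisfies an oracle inequality with leading constant one (Theorem 1). It yields estimators whose error is at most the solution of (2) with the right side multiplied by $1+\varepsilon$ (Corollary 1 and Theorem 3).
- When $p$ is superpolynomial in $n$, variable selection passes from impossible to almost exact at the signal size $\delta_*/\sqrt s$ (Corollary 2 and Theorem 2).

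If the Fisher information $J$ is finite, then $\delta_*^2\sim2s\log(p/s)/(nJ)$. If the errors are uniform on $[0,1]$, then $\delta_*$ is asymptotically about $0.554\,s\log(p/s)/n$. The same procedure covers both cases.

Section 2 presents the model and its asymptotic properties. Section 3 gives a two-stage version that covers polynomial growth of $p$. Section 4 contains examples and Section 5 a discussion. Proofs are collected in the Appendix.

## 2 Bayesian hierarchical model for multiple-quantile regression

### 2.1 A hierarchical model based on directional EL ratios

Write $S(\beta)$ for the support of $\beta$, $S_0=S(\beta_0)$, and $\|\cdot\|$ for the Euclidean norm. The vector $\beta_A$ agrees with $\beta$ on $A$ and is zero elsewhere.

When $p\ge n$ we cannot impose all the estimating equations at once. To compare two nearby models, however, we only need equations in the direction in which they differ. Fix $\beta$, a direction $v\ne0$, intercepts $\mu_1\le\dots\le\mu_{m-1}$, and a partition of the line into intervals $B_1,\dots,B_m$. With $\phi_\tau(r)=\tau-1\{r<0\}$, consider the equations
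$$E_Q\big[\phi_{\tau_k}(y-\mu_k-x^T\beta)\,1\{x^Tv\in B_l\}\big]=0,\qquad k<m,\ l\le m.\tag{3}$$
We maximize $\prod_i nQ(\{(x_i,y_i)\})$ over the levels $\tau_k$ and over all distributions $Q$ satisfying (3). We allow $Q$ to put mass outside the sample.

The equations say that the residual bin and the interval containing $x^Tv$ are independent under $Q$. Let $n_{kl}$ be the counts in the resulting $m\times m$ table. The maximum is attained at the cell probabilities $n_{k+}n_{+l}/n^2$, shared equally among the observations in each cell. Taking the least favorable intercepts and intervals gives the negative log EL ratio
$$\Lambda(\beta,v)=\max_{\mu,B}\ \sum_{k,l}n_{kl}\log\frac{n\,n_{kl}}{n_{k+}n_{+l}}.\tag{4}$$
This statistic is finite for every $p$ and depends only on ranks. It involves no quantile weights and no preassigned levels. An empirical mutual information maximized over grids also underlies the dependence measure of Reshef et al. (2011).

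The prior is
$$\beta_j\mid\sigma^2\overset{\text{ind}}\sim\theta\,1_{\{\beta_j=0\}}+(1-\theta)N(0,\sigma^2),\qquad \frac{1-\theta}{\theta}=e^{-\kappa},\qquad \sigma^{-2}\sim\Gamma(a_0,e^{-m}),\tag{5}$$
where $a_0>0$ is a fixed shape, $e^{-m}$ is the rate and $\kappa\ge1$. This is the prior of Xi, Li and Hu (2016), with small inclusion odds and a vanishing rate parameter. Let $G_S$ be the prior law of $\beta$ given $S(\beta)=S$.

By Bayes' rule, the posterior probability of a hypothesis is the reciprocal of the sum of the posterior odds of all hypotheses against it. We imitate this formula. We keep only the largest term, consider only nested competitors, and replace each log likelihood ratio by (4). For each nonempty $A\subset\{1,\dots,p\}$, fix a $(1/\kappa)$-net $\mathcal V_A$ of the unit sphere of $\mathbb R^A$ with at most $(3\kappa)^{|A|}$ points. For $S=S(\beta)$, put
$$\Upsilon(\beta)=\max\Big\{0,\ \max_{A\supset S,\ v\in\mathcal V_A}\big[\Lambda(\beta,v)-\kappa|A\setminus S|\big],\ \max_{\emptyset\ne T\subset S}\big[\kappa|T|-\Lambda(\beta-\beta_T,\beta_T)\big]\Big\}.\tag{6}$$
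Inclusions are not required to be strict. The second entry is the evidence for refitting or adding variables, and the third is the evidence for deleting some. The quasi-posterior is
$$\Pi(d\beta\mid X,Y)\ \propto\ \sum_S e^{-\Upsilon(\beta)}\,G_S(d\beta).\tag{7}$$
Equivalently, the prior (5) is multiplied by the working likelihood $\exp\{\kappa|S(\beta)|-\Upsilon(\beta)\}$. The idea of building a posterior from worst-case pairwise comparisons appears in Baraud and Birgé (2020), whose comparisons use a model for the density.

### 2.2 Asymptotic property

The density $f$ is fixed, while $p$, $s\ge1$, $\kappa$, $m$ and $\beta_0$ may depend on $n$. Let
$$h(a)^2=\int\big(\sqrt{f(w)}-\sqrt{f(w-a)}\big)^2dw,\qquad \omega(\delta)=\sup_{|a|\le\delta}h(a)^2.$$

(Assumption 1) Model (1) holds, and the $x_i$ are i.i.d. $N(0,I_p)$.

(Assumption 2) There are $C_0<\infty$ and $\alpha>0$ such that $\omega(\eta\delta)\le C_0\eta^\alpha\omega(\delta)$ for all $\eta,\delta\in(0,1]$.

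(Assumption 3) At least one of the following holds.

- The function $\sqrt f$ is absolutely continuous and $J=4\int\{(\sqrt f)'\}^2<\infty$.
- Finitely many points divide the line into open intervals, on each of which $f$ is zero, or positive and log-concave, or positive and log-convex.

(Assumption 4) We have $s/p\to0$ and $\kappa\ge c_0\log(p/s)$ for a constant $c_0>1$. With $L=s\kappa$, we have $L=o(n)$, $m/\log n\to\infty$ and $m^2\log n=o(L)$.

Assumptions 2 and 3 require no moments and no symmetry. Section 4 lists densities that satisfy them.

For a positive sequence $x=o(n)$, let $\delta_n(x)$ solve $n\mathcal I(\delta^2)=x$, so that $\delta_*=\delta_n(s\log(p/s))$. By Lemma 1 in the Appendix, the solution is unique for large $n$. The same lemma gives, for small $\varepsilon>0$ and a constant $C_f$,
$$\delta_n((1+\varepsilon)x)\le(1+C_f\,\varepsilon)\,\delta_n(x).\tag{8}$$
We measure the quality of a coefficient vector by
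$$\mathcal E(\beta)=n\,\mathcal I(\|\beta-\beta_0\|^2)+\kappa|S(\beta)|.$$
The first term is the information about the covariates that remains in the residuals. The second is the prior cost of the model.

**Theorem 1.** *Let Assumptions 1–4 hold. Let $R_n\ge\delta_n(L)$ satisfy $\log\{R_n/\delta_n(L)\}=o(\kappa)$. For every $\varepsilon>0$, uniformly over $\beta_0$ with $|S_0|\le s$ and $\|\beta_0\|\le R_n$,*
$$E\,\Pi\Big(\mathcal E(\beta)\le\min_{b\in\mathbb R^p}\mathcal E(b)+\varepsilon L\ \Big|\ X,Y\Big)\to1.\tag{9}$$
*The same conclusion holds for the event*
$$n\mathcal I(\|\beta-\beta_0\|^2)\le(1+\varepsilon)L,\qquad \|\beta-\beta_0\|\le(1+\varepsilon)\delta_n(L),\qquad |S(\beta)\setminus S_0|\le\varepsilon s.\tag{10}$$

Thus the quasi-posterior finds the best balance between fit and size, although the fit is measured through the unknown $f$. For superpolynomial $p$ it does not need $s$ either.

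**Corollary 1.** *Let Assumptions 1–3 hold. Suppose that $\log n=o(\log p)$, $(\log n)^4=o(s\log p)$ and $s\log p=o(n)$. Fix $\varepsilon,D>0$, and take $\kappa=(1+\varepsilon/2)\log p$ and $m=\lceil(\log n)^{3/2}\rceil$. Uniformly over $|S_0|\le s$ and $\|\beta_0\|\le n^D$,*
$$E\,\Pi\big(\|\beta-\beta_0\|\le\delta_n((1+\varepsilon)s\log(p/s))\mid X,Y\big)\to1.$$

**Corollary 2.** *In the setting of Theorem 1, suppose that $\min_{j\in S_0}|\beta_{0j}|\ge(1+\varepsilon)\delta_n(L)/\sqrt s$ for a fixed $\varepsilon>0$. Then $E\,\Pi(|S(\beta)\triangle S_0|\le\eta s\mid X,Y)\to1$ for every $\eta>0$. If $s$ is bounded, the quasi-posterior probability of the true model tends to one in probability.*

### 2.3 Comparison with a known error distribution

The next theorem shows that knowing $f$ does not improve the constant.

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $s/p\to0$ and $s\log(p/s)=o(n)$. Fix $\varepsilon\in(0,1/2)$. Draw $S_0$ uniformly among the sets of size $s$, and set $\beta_{0j}=(1-\varepsilon)\delta_*/\sqrt s$ on $S_0$. For every estimator $\hat\beta$, possibly randomized and depending on $f$, $s$ and $\varepsilon$,*
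$$\frac{\hat\beta^T\beta_0}{\|\hat\beta\|\,\|\beta_0\|}\to0\quad\text{in probability},$$
*where $0/0=0$. Consequently $P\{\|\hat\beta-\beta_0\|\ge(1-2\varepsilon)\delta_*\}\to1$, and every selected set of size $O(s)$ contains only $o_p(s)$ elements of $S_0$.*

With the tuning of Corollary 1, inequality (8) makes $\delta_n(L)/\delta_*$ as close to one as we wish. Corollary 2 and Theorem 2 then locate the selection threshold at $\delta_*/\sqrt s$.

## 3 Two-stage multiple-quantile regression

If $p$ is polynomial in $n$, the condition on $R_n$ in Theorem 1 excludes coefficients of constant size. This restriction can be removed by using (7) twice. We first draw $\tilde\beta$ from the quasi-posterior of a vanishing fraction of the data, with a large $\kappa$. We then apply (7) to the remaining observations with responses $y_i-x_i^T\tilde\beta$, and add the second draw to $\tilde\beta$. The hyperprior on $\sigma^2$ adjusts the slab to the small and unknown scale of $\beta_0-\tilde\beta$.

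**Theorem 3.** *Let Assumption 1 hold, and suppose that*
$$p\ge n,\quad s\log p=o(n),\quad \log\log p=o(\log(p/s)),\quad (\log n)^3=o(s\log(p/s)).$$
*For each $\varepsilon>0$, the two-stage estimator $\hat\beta$ can be tuned using only $n,p,s,\varepsilon$ so that the following holds. For every $f$ satisfying Assumptions 2 and 3 and every $D>0$,*
$$\sup_{|S_0|\le s,\ \|\beta_0\|\le n^D}P\big\{\|\hat\beta-\beta_0\|>\delta_n((1+\varepsilon)s\log(p/s))\big\}\to0.$$
*Consequently, for each such $f$ and each fixed $r>0$, with the infimum taken over all randomized estimators,*
$$\inf_{\hat\beta}\ \sup_{|S_0|\le s,\ \|\beta_0\|\le n^D}P\{\|\hat\beta-\beta_0\|>r\delta_*\}\ \to\ \begin{cases}1,&r<1,\\0,&r>1.\end{cases}$$

In terms of sample size, ignorance of $f$ costs at most a factor $1+\varepsilon$.

## 4 Examples

Assumption 2 holds whenever $h(a)^2$ is of order $|a|^{\alpha'}\{\log(1/|a|)\}^k$ near zero, for some $\alpha'>0$ and $k\ge0$. Both assumptions on $f$ therefore hold for every density with finite Fisher information. This includes the normal, Laplace, mixture and Cauchy errors simulated by Xi, Li and Hu (2016). They also hold for the uniform and Pareto densities, and for the gamma, Weibull and beta densities of any shape.

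Every log-concave density qualifies as well. By Prékopa's theorem, $-\log\{1-h(a)^2/2\}$ is then convex in $a$. Hence $h(\eta a)^2\le2\eta h(a)^2$ when $h(a)\le1$, which gives Assumption 2 with $\alpha=1$.

**Proposition 1.** *Let $\lambda_n=s\log(p/s)/n\to0$, and let $\Phi$ be the standard normal distribution function.*

*(a) If $J<\infty$, then $\delta_*^2\sim2\lambda_n/J$.*

*(b) If $f$ is uniform on $[0,1]$, then $\delta_*\sim\lambda_n/(2K_0)$, where $K_0=-\int\Phi\log\Phi\approx0.903$.*

*(c) If $h(a)^2\asymp|a|^\alpha$ near zero, as for a gamma density of shape $\alpha<2$, then $\delta_*\asymp\lambda_n^{1/\alpha}$.*

In case (a), the quantity $\delta_*/\sqrt s$ is asymptotic to $\{2\log(p/s)/(nJ)\}^{1/2}$ and hardly depends on $s$. In case (b) it is asymptotic to $\sqrt s\log(p/s)/(2K_0n)$. The factor $\sqrt s$ arises because each omitted variable blurs the edges of the residual distribution and makes the others harder to detect. In this case the information lies in the extreme quantiles, and the central quantiles borrow from them.

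The slope bounds carry over to all quantile levels at once. On an independent sample of size at most $n$, the order statistics of $y_i-x_i^T\hat\beta$ and of $u_i$ differ by at most $\max_i|x_i^T(\hat\beta-\beta_0)|$. With probability tending to one, this is at most $2\|\hat\beta-\beta_0\|\sqrt{\log n}$.

## 5 Conclusion and discussion

For homogeneous errors and independent normal covariates, equation (2) gives the minimax error of sparse regression over a broad class of error densities. A spike-and-slab quasi-posterior that pools slightly more than $\log n$ quantiles approaches this error without knowing the density. In this setting, it answers the question of Xi, Li and Hu (2016) about $p\ge n$, by a different construction from the penalized EL that they suggested.

The results have several limits. They hold in probability and for each fixed $f$. The proof uses the independence and normality of the covariates, and we do not claim the same constant for other designs. We prove concentration and selection, but not frequentist coverage of credible sets. Finally, evaluating (6) requires a search over subsets. We do not know whether the constant in Proposition 1(b) can be reached in polynomial time.

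## Appendix

### Proof of the asymptotic results

The constants $C,c>0$ may change from line to line. They may depend on $f$, $a_0$, $c_0$ and the fixed accuracy parameters, but not on $n$, $\beta_0$, $\beta$ or $v$. Let $N,N'$ be standard normal, with $u,N,N'$ independent. Write $f_t$ for the density of $u+\sqrt tN$, and $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

Put $\gamma=\min(\alpha/2,1/8)$ and
$$\chi(x)=x\log x-x+1,\qquad\Psi(x)=x^{1+\gamma}-1-(1+\gamma)(x-1).$$
For $x\ge0$ we have $(\sqrt x-1)^2\le\chi(x)\le\Psi(x)/\gamma$. Comparison at $0$, $1$ and $\infty$ also gives
$$\Psi(x)\le C(1+x)^\gamma(\sqrt x-1)^2,\qquad x(\log x)^2(x^{\gamma/2}+x^{-\gamma/2})\le C\Psi(x).\tag{11}$$
Since $h$ is subadditive,
$$h(\delta z)^2\le(1+|z|)^2\omega(\delta),\qquad\text{and hence}\qquad\omega(\delta)\ge c\delta^2\quad(\delta\le1).\tag{12}$$
For $0\le t'\le t$ we consider the pair $(N,W)$, where
$$W=u+\sqrt{t'}\,N'+\sqrt{t-t'}\,N.\tag{13}$$

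**Lemma 1.** *Let Assumption 2 hold.*

*(a) For $0<\delta\le1$, let $g=f_{\delta^2}$ and $\rho(z,w)=f(w-\delta z)/g(w)$. Then $E\int\Psi(\rho(N,w))g(w)\,dw\le C\omega(\delta)$.*

*(b) The function $\mathcal I$ is finite, continuous, nondecreasing and concave, and $c\,\omega(\delta)\le\mathcal I(\delta^2)\le C\omega(\delta)$ for $\delta\le1$. In (13), $I(N;W)=\mathcal I(t)-\mathcal I(t')$.*

*(c) There is $M\ge2$ such that $\mathcal I(\eta^2t)\le C\eta^\alpha\mathcal I(t)$ and $\mathcal I(t/M)\le\mathcal I(t)/2$ for $\eta,t\in(0,1]$. For $t\le1/M$ and $\varepsilon\in(0,1]$, we have $\mathcal I((1+\varepsilon)t)\ge(1+\varepsilon/M)\mathcal I(t)$.*

*(d) Let $t\le1$ in (13). Let $U$ be a function of $N$ and $U'$ a function of $W$. Let $\rho'$ be the density of their joint law relative to the product of their marginals, and let $\ell$ be the sum of $n$ independent copies of $\log\rho'(U,U')$. For every $\varepsilon>0$ there is $c>0$ such that*
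$$P\{|\ell-nI(U;U')|>\varepsilon x\}\le2e^{-cx}\qquad\text{for all }x\ge n\mathcal I(t).$$

*Proof.* (a) Fix $z$. Convexity of $H^2$ and (12) give $H^2(f(\cdot-\delta z),g)\le C(1+z^2)\omega(\delta)$. By (11), the region $\{\rho\le8e^{z^2}\}$ contributes at most $Ce^{\gamma z^2}(1+z^2)\omega(\delta)$ to $\int\Psi(\rho)g$.

For $j\ge1$, let $g_j=f_{4^{-j}\delta^2}$. The inequality $(a+z)^2\le4^ja^2+z^2/(1-4^{-j})$, applied to the normal kernels, gives
$$g_j(w)\le2^je^{z^2}g(w+\delta z).$$
Thus $\rho(z,u+\delta z)>2^{j+2}e^{z^2}$ implies $f(u)>4g_j(u)$. The latter event has probability at most
$$4H^2(f,g_j)\le C\omega(2^{-j}\delta)\le C2^{-j\alpha}\omega(\delta).$$
Since $\Psi(x)\le x^{1+\gamma}$ for $x\ge1$, the region $\{\rho>8e^{z^2}\}$ contributes at most
$$C\sum_{j\ge1}(2^{j+3}e^{z^2})^\gamma\,2^{-j\alpha}\omega(\delta)\le Ce^{\gamma z^2}\omega(\delta).$$
Both bounds are integrable against the normal law of $z$.

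(b) For $\delta\le1$, part (a) gives $\mathcal I(\delta^2)=E\int\chi(\rho)g\le C\omega(\delta)$. Conversely,
$$\mathcal I(\delta^2)\ge EH^2(f(\cdot-\delta N),g)\ge\tfrac14E\,h(\delta(N-N'))^2.$$
For $|a|\le\delta$, average $h(a)^2\le2h(b)^2+2h(a-b)^2$ over $b\in[-\delta,\delta]$. The density of $\delta(N-N')$ is at least $c/\delta$ on $[-2\delta,2\delta]$, so $\omega(\delta)\le C\mathcal I(\delta^2)$.

The chain rule in (13) gives $\mathcal I(t)=I(N;W)+\mathcal I(t')$. For fixed $d=t-t'$, data processing shows that $I(N;W)$ is nonincreasing in $t'$ and at most $\mathcal I(d)$. As $\mathcal I(d)\to0$ when $d\to0$, the remaining claims follow. In particular, $\mathcal I$ is subadditive.

(c) The first two bounds follow from (b) and Assumption 2. For the third, concavity gives
$$\mathcal I((1+\varepsilon)t)\ge\mathcal I(t)+\frac{\varepsilon}{M-1}\{\mathcal I(Mt)-\mathcal I(t)\},$$
and $\mathcal I(Mt)\ge2\mathcal I(t)$.

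(d) The variables $N$ and $W$ are conditionally independent given $W-u$. Hence $(U,U')$ is obtained from $(W-u,W)$ by applying a Markov kernel to each coordinate separately. By data processing for the convex function $\Psi$, and by (a) and (b), the mean of $\Psi(\rho')$ under the product law is at most $C\mathcal I(t)$. Now use $e^y\le1+y+y^2e^{|y|}$ and (11). Under the joint law,
$$E(\rho')^\lambda\le\exp\{\lambda I(U;U')+C\lambda^2\mathcal I(t)\},\qquad|\lambda|\le\gamma/2.$$
Chernoff's inequality completes the proof. □

The next lemma shows that logarithmically many quantiles retain almost all the information. Geometric quantization of likelihood ratios, which we use in its proof, also appears in Bhatt et al. (2021). Square brackets denote the interval of a partition that contains a variable.

**Lemma 2.** *Let Assumptions 2 and 3 hold. For every $\varepsilon>0$ there are $C_\varepsilon$ and $t_\varepsilon\in(0,1/e)$ with the following property. If $0\le t'<t\le t_\varepsilon$ in (13), there are two partitions of the line, each into at most $C_\varepsilon\log(1/t)$ intervals, such that*
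$$I([N];[W])\ge\mathcal I(t)-\mathcal I(t')-\varepsilon\mathcal I(t).$$

*Proof.* We first treat $t'=0$, using a bounded number of intervals for $N$. Put $\delta=\sqrt t$ and $\psi=\sqrt f$. Let $g$ and $\rho$ be as in Lemma 1(a), and fix $\zeta>0$.

*Step 1: discretizing $N$.* Let $V=V(N)$ be $N$ rounded to a multiple of $1/K$ and clipped to $[-K,K]$. By (12) and Assumption 2, we can fix an integer $K$ so large that
$$Eh(\delta(N-V))^2\le\omega(\delta/K)+\omega(\delta)E[(1+|N|)^2;|N|>K]\le\zeta\omega(\delta).$$
Let $v_1<\dots<v_k$ be the values of $V$, and let $\pi^0=(\pi^0_j)$ be their probabilities. Define
$$Y(w)=\big(\sqrt{\pi^0_j}\,\psi(w-\delta v_j)\big)_{j\le k}.$$
We claim that for small $\delta$ there is a step function $e(w)$, with $O(\log(1/t))$ steps and with nonnegative unit vectors as values, such that
$$\int\big\|Y(w)-\|Y(w)\|e(w)\big\|^2dw\le\zeta\omega(\delta).\tag{14}$$
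We will use the fact that $\|Y-\|Y\|e\|\le2\|Y-ae\|$ for every unit vector $e$ and every $a\ge0$. Below, $\xi>0$ is a small constant chosen after $K$.

*Step 2: proof of (14) when $J<\infty$.* Since $\psi'=0$ almost everywhere on $\{\psi=0\}$, there is a step function $b$ with finitely many steps such that $\|\psi'-b\psi\|_2\le\xi$. Then
$$\|\psi(\cdot-\delta v_j)-(1-\delta v_jb)\psi\|_2\le\delta(K\xi+o(1)).$$
Take $e_j(w)$ proportional to $\sqrt{\pi_j^0}\,(1-\delta v_jb(w))$, which is positive for small $\delta$. Since $\omega(\delta)\ge c\delta^2$, (14) holds when $\xi$ is small.

*Step 3: proof of (14) in the piecewise case.* Split the neighborhoods of radius $(K+1)\delta$ of the dividing points into a bounded number of intervals of equal length $d\le\xi\delta$. On each, let $e$ be the direction of the average of $Y$, chosen arbitrarily if this average is zero. The total contribution of these intervals to (14) is at most
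$$\frac4d\int_{-d}^dh(a)^2da\le8\omega(\xi\delta)\le8C_0\xi^\alpha\omega(\delta).$$

On each remaining interval, all the points $w-\delta v_j$ lie in a single piece of $f$. There is nothing to prove if $f$ vanishes on that piece. Otherwise put $\pi_j(w)=Y_j(w)^2/\|Y(w)\|^2$. For $w<w'$, the ratio $f(w'-\delta v)/f(w-\delta v)$ is nondecreasing in $v$ on a log-concave piece and nonincreasing on a log-convex piece. Likelihood ratio ordering implies stochastic ordering, so each function
$$D_j(w)=\sum_{l\le j}\{\pi_l(w)-\pi^0_l\}$$
is monotone on the interval.

Cut the interval wherever some $D_j$ crosses one of the levels $\pm t(1+\xi)^i$, $i\ge0$. This produces $O(\log(1/t))$ subintervals. Put $\Delta(w)=\|\sqrt{\pi(w)}-\sqrt{\pi^0}\|$. If $w,w'$ lie in the same subinterval, then $|D_j(w)-D_j(w')|\le\xi|D_j(w)|+2t$ for every $j$. Therefore
$$\|\pi(w)-\pi(w')\|_1\le C_K\{\xi\Delta(w)+t\}.$$
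Choose one $w'$ in each subinterval, and set $e=\sqrt{\pi(w')}$ there.

If $\pi_j(w)\ge\pi_j^0/2$ for all $j$, then $\|\sqrt{\pi(w)}-e\|^2\le C_K\|\pi(w)-\pi(w')\|_1^2$. Otherwise $\Delta(w)\ge c_K>0$, and we use $\|\sqrt{\pi(w)}-e\|^2\le\|\pi(w)-\pi(w')\|_1$. In both cases,
$$\|\sqrt{\pi(w)}-e\|^2\le C_K\{(\xi+t)\Delta(w)^2+t^2\}.$$
Multiply by $\|Y\|^2$ and integrate. We have $\int\|Y\|^2=1$ and
$$\int\|Y\|^2\Delta^2\le4\int\|Y-\psi\sqrt{\pi^0}\|^2=4Eh(\delta V)^2\le C_K\omega(\delta).$$
Since $t^2=o(\omega(\delta))$, (14) holds for small $\xi$ and $t$.

*Step 4: from (14) to information.* Let $\mu$ be the product of the laws of $N$ and $W$. Put $q(z,w)=e_j(w)/\sqrt{\pi_j^0}$ when $V(z)=v_j$, so that $Eq(N,w)^2=1$. By Step 1 and the triangle inequality, $\int(\sqrt g-\|Y\|)^2\le\zeta\omega(\delta)$. Replace $\psi(w-\delta N)$ successively by $\psi(w-\delta V)$, by $q\|Y\|$ and by $q\sqrt g$. Each replacement has squared $L^2$ error at most $\zeta\omega(\delta)$, so
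$$\int(\sqrt\rho-q)^2d\mu\le9\zeta\omega(\delta).$$
Let $\bar\rho$ be the $\mu$-average of $\rho$ on each grid cell. On a cell, $(\sqrt{\bar\rho}-q)^2$ is at most the average of $(\sqrt\rho-q)^2$. Hence $\int(\sqrt\rho-\sqrt{\bar\rho})^2d\mu\le36\zeta\omega(\delta)$.

For every $\eta>0$ there is $C_\eta$ such that
$$\chi(x)-\chi(y)\le\eta\Psi(x)+C_\eta(\sqrt x-\sqrt y)^2,\qquad x,y\ge0.\tag{15}$$
Indeed, $\chi\le\eta\Psi$ beyond some $x_0>1$. If $x\le x_0$, we may assume that $y\le x_0$, because $\chi$ increases beyond $1$. On $[0,\sqrt{x_0}]$ the derivative of $a\mapsto\chi(a^2)$ is bounded in absolute value by $C|a-1|$. The left side of (15) is thus at most $C(|\sqrt x-1|+|\sqrt x-\sqrt y|)\,|\sqrt x-\sqrt y|$, and Young's inequality gives (15).

Integrating (15) at $(x,y)=(\rho,\bar\rho)$ yields
$$\mathcal I(t)-I([N];[W])\le(C\eta+36C_\eta\zeta)\,\omega(\delta).$$
Choose $\eta$ and then $\zeta$ small. By Lemma 1(b), this proves the case $t'=0$.

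*Step 5: general $t'$.* Use for $W$ the partition constructed at variance $t$, and for $N$ the one constructed at variance $t-t'$. By the chain rule and data processing,
$$\begin{aligned}I(N;W)-I([N];[W])&=I(N;W\mid[W])+I(N;[W]\mid[N])\\&\le I(W-u;W\mid[W])+I(N;u+\sqrt{t-t'}N\mid[N]).\end{aligned}$$
The case $t'=0$ bounds the last line by $\varepsilon\mathcal I(t)+\varepsilon\mathcal I(t-t')\le2\varepsilon\mathcal I(t)$. □

For a fixed $\beta$ and a set $A$, let $\ell_A(\beta)$ be the log density of the sample $(x_{i,A},\,y_i-x_i^T\beta)_{i\le n}$ relative to the law that makes the two components independent with the same marginals. It depends on $A$ only through $(\beta_0-\beta)_A$, and it vanishes if this vector is zero. It is a sum of the kind in Lemma 1(d). Hence, if $n\mathcal I(\|\beta-\beta_0\|^2)\le6L$ and $n$ is large,
$$P\big\{\ell_A(\beta)>n\mathcal I(\|\beta-\beta_0\|^2)-n\mathcal I(\|(\beta-\beta_0)_{A^c}\|^2)+\varepsilon L\big\}\le e^{-cL}.\tag{16}$$

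**Lemma 3.** *Let Assumptions 1–4 hold, and put $\nu_n=(m^2+3m)\log(n+1)=o(L)$. For every $\varepsilon>0$ there is $c>0$ such that the following holds for large $n$, all $\beta$ and all $v\ne0$. Write $t=\|\beta-\beta_0\|^2$ and $t'=\min_a\|\beta+av-\beta_0\|^2$.*

*(a) If $S(v)\subset A$, then $E\exp\{\Lambda(\beta,v)-\ell_A(\beta)\}\le e^{\nu_n}$.*

*(b) If $n\mathcal I(t)\le5L$, then $P\{\Lambda(\beta,v)<n\mathcal I(t)-n\mathcal I(t')-\varepsilon L\}\le e^{-cL}$.*

*(c) If $n\mathcal I(t)>5L$, and either $t'\le t/M$ or $n\mathcal I(t')\le2L$, then $P\{\Lambda(\beta,v)<2L\}\le e^{-cL}$.*

*Proof.* We use the method of types (Cover and Thomas, 2006, Chapter 11). A multinomial coefficient with total $n$, $m$ classes and empirical entropy $\hat H$ lies between $(n+1)^{-m}e^{n\hat H}$ and $e^{n\hat H}$. Also $E\exp\{n\,\mathrm{KL}(\hat P\|P)\}\le(n+1)^m$ for an empirical law $\hat P$ on $m$ points. Write $G$ for the sum in (4) for one table.

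(a) By a change of measure, it suffices to show that $Ee^\Lambda\le e^{\nu_n}$ when the residuals are independent of the $x_i^Tv$. The two rankings are then related by a uniform random permutation. There are at most $(n+1)^{2m}$ choices of margins. Given the margins, a table has probability
$$\prod_l\binom{n_{+l}}{n_{1l},\dots,n_{ml}}\Big/\binom{n}{n_{1+},\dots,n_{m+}}\le(n+1)^me^{-G}.$$
There are at most $(n+1)^{m^2}$ tables. Bounding the maximum of $e^G$ by the sum over margins proves (a).

(b), (c) The pair $(\pm x^Tv/\|v\|,\ y-x^T\beta)$ has the law (13). Part (b) is trivial if $t'=t$ or $n\mathcal I(t)\le\varepsilon L$. In all other cases $t\ge n^{-C}$, by Lemma 1(c).

Fix $\eta>0$, and suppose first that $t\le t_\eta$. This is automatic in (b) for large $n$. Since $m/\log n\to\infty$, the partitions of Lemma 2 have at most $m$ intervals. Let $P$ be the law of the resulting table, with marginals $P_1,P_2$ and density ratio $\bar\rho$. Then
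$$G=\sum_{i=1}^n\log\bar\rho_i+n\,\mathrm{KL}(\hat P\|P)-n\,\mathrm{KL}(\hat P_1\|P_1)-n\,\mathrm{KL}(\hat P_2\|P_2).$$
Apply Lemmas 1(d) and 2 to the first term, drop the second, and apply Markov's inequality to the exponentials of the last two. With probability at least $1-e^{-cL}$,
$$\Lambda(\beta,v)\ge n\mathcal I(t)-n\mathcal I(t')-4\eta\max\{n\mathcal I(t),L\}.$$
Taking $\eta=\varepsilon/20$ proves (b). In (c) we have $\mathcal I(t')\le\mathcal I(t)/2$, so $\eta=1/40$ gives $\Lambda\ge0.4\,n\mathcal I(t)\ge2L$.

It remains to prove (c) when $t>t_\eta$, with $\eta=1/40$. Either hypothesis implies $t'\le t/2$, the second by concavity. Choose $a$ with $P(|u-a|\le\sqrt{t_\eta})>0$. Then
$$\begin{aligned}P(W>a\mid N>0)-P(W>a\mid N<0)&=P\big(|u-a+\sqrt{t'}N'|<\sqrt{t-t'}\,|N|\big)\\&\ge P\big(|u-a|\le\sqrt{t_\eta},\ |N'|\le1,\ |N|\ge3\big),\end{aligned}$$
which is a positive constant. By Hoeffding's and Pinsker's inequalities, this $2\times2$ table has $G\ge cn$ with probability at least $1-e^{-cn}$. Since $L=o(n)$, (c) follows. □

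*Proof of Theorem 1.* Put $t_A=\|(\beta_0)_{A^c}\|^2$. The minimum $\mathcal E_*$ of $\mathcal E$ equals the minimum over all $A$ of $n\mathcal I(t_A)+\kappa|A|$. It is attained at some $S_*\subset S_0$, and $\mathcal E_*\le L$. Let $Z$ be the total mass of the right side of (7). Assumption 4 gives
$$\kappa\to\infty,\qquad2^s=e^{o(L)},\qquad pe^{-\kappa}\le s\,e^{-(1-1/c_0)\kappa}.\tag{17}$$

*Step 1: for every $\zeta>0$, $P(Z\ge e^{-3\zeta L})\to1$.* Write $\delta=\delta_n(L)$, and note that $n^{-C}\le\delta\le1$. Let $\mathcal K$ be the set of $\beta$ with support $S_*$ and $|\beta_j-\beta_{0j}|\le\delta/(\kappa\sqrt s)$ for $j\in S_*$. Its elements have norm at most $R=2R_n$.

The prior probability that $R^2/s\le\sigma^2\le2R^2/s$ is at least
$$c\,(e^{-m}s/R^2)^{a_0}\exp(-e^{-m}s/R^2)=e^{-o(L)}.$$
Here we used $m/\log n\to\infty$, $m=o(L)$ and $\log R\le\log(R/\delta)=o(\kappa)$. For these values of $\sigma^2$, the slab gives $\mathcal K$ mass at least $\{\delta/(\sqrt\pi\kappa R)\}^se^{-s/2}=e^{-o(L)}$. Thus $G_{S_*}(\mathcal K)\ge e^{-o(L)}$.

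Fix $\beta\in\mathcal K$, and put $t=\|\beta-\beta_0\|^2\le t_{S_*}+\delta^2/\kappa^2$. By subadditivity and Lemma 1(c),
$$n\mathcal I(t)\le n\mathcal I(t_{S_*})+o(L)\le2L.$$

Consider first the deletion of a set $T\subset S_*$. The squared error of $\beta-\beta_T$ is at least $t_{S_*\setminus T}$, and the line through this point in direction $\beta_T$ contains $\beta$. The optimality of $S_*$ gives $n\mathcal I(t_{S_*\setminus T})-n\mathcal I(t)\ge\kappa|T|-o(L)$. Apply Lemma 3(b) or (c) at $\beta-\beta_T$, and take a union bound over $T$. With probability tending to one,
$$\Lambda(\beta-\beta_T,\beta_T)\ge\kappa|T|-2\zeta L\qquad\text{for all nonempty }T\subset S_*.$$

Consider next the sets $A\supset S_*$. The variable $\ell_A(\beta)$ depends only on $A\cap S_0$. The optimality of $S_*$ gives $n\mathcal I(t)-n\mathcal I(t_A)\le\kappa|(A\cap S_0)\setminus S_*|+o(L)$. By (16) and a union bound over at most $2^s$ sets, with probability tending to one,
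$$\ell_A(\beta)\le\kappa|(A\cap S_0)\setminus S_*|+\zeta L\qquad\text{for all }A\supset S_*.$$
By Lemma 3(a) and (17),
$$E\sum_{A\supset S_*}\sum_{v\in\mathcal V_A}e^{\Lambda(\beta,v)-\ell_A(\beta)-\kappa|A\setminus S_0|}\le e^{\nu_n}(1+3\kappa)^s(1+3\kappa e^{-\kappa})^p=e^{o(L)}.$$
Markov's inequality now shows that, with probability tending to one, $\Lambda(\beta,v)\le\kappa|A\setminus S_*|+2\zeta L$ for all these $A$ and $v$.

We have shown that $P\{\Upsilon(\beta)>2\zeta L\}\to0$ uniformly on $\mathcal K$. By Fubini's theorem and Markov's inequality, with probability tending to one, $\Upsilon\le2\zeta L$ on at least half of the $G_{S_*}$-mass of $\mathcal K$. This proves Step 1.

*Step 2: models with many false variables.* Fix $\eta\in(0,1)$. Suppose that $T=S(\beta)\setminus S_0$ has size $k>\eta s$. Then $\ell_T(\beta-\beta_T)=0$, so (6) and Lemma 3(a) give $Ee^{-\Upsilon(\beta)}\le e^{-\kappa k+\nu_n}$. By (17), the expected contribution of all these models to $Z$ is at most
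$$2^se^{\nu_n}\sum_{k>\eta s}\Big(\frac{ep}{\eta s}\Big)^ke^{-\kappa k}\le\exp\{-\tfrac12(1-1/c_0)\eta L+o(L)\}.$$

*Step 3: there is $c_1>0$ such that $Ee^{-\Upsilon(\beta)}\le e^{-c_1L}$ whenever $\mathcal E(\beta)>\mathcal E_*+\varepsilon L$.* We may assume that $\varepsilon<1$. Write $S=S(\beta)$ and $t=\|\beta-\beta_0\|^2$. It suffices to show that $\Upsilon(\beta)\ge\varepsilon L/8$ with probability at least $1-e^{-cL}$. There are three cases.

(i) Suppose that $n\mathcal I(t)>5L$. Take $A=S\cup S_0$, and take $v\in\mathcal V_A$ within $1/\kappa$ of the direction of $\beta_0-\beta$. Then $t'\le t/\kappa^2\le t/M$. Lemma 3(c) gives $\Upsilon(\beta)\ge2L-\kappa s=L$ with the required probability.

(ii) Suppose that $n\mathcal I(t)\le5L$ and that, for $A=S$ or $A=S\cup S_*$,
$$n\mathcal I(t)-n\mathcal I(t_A)-\kappa|A\setminus S|\ge\varepsilon L/4.\tag{18}$$
Then $(\beta_0-\beta)_A\ne0$. Take $v\in\mathcal V_A$ within $1/\kappa$ of its direction. We have $t'\le t_A+t/\kappa^2$, so $n\mathcal I(t')\le n\mathcal I(t_A)+o(L)$. The claim follows from Lemma 3(b).

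(iii) Suppose that $n\mathcal I(t)\le5L$ and that (18) fails for both sets. Put $T=S\setminus S_*$ and $t_1=\|\beta-\beta_T-\beta_0\|^2$. Then
$$t_S\le t_1\le t-t_S+t_{S\cap S_*}=t+t_{S_*}-t_{S\cup S_*}.$$
Since $t_{S\cup S_*}\le t$, concavity gives $\mathcal I(t_1)-\mathcal I(t)\le\mathcal I(t_{S_*})-\mathcal I(t_{S\cup S_*})$. In particular, $n\mathcal I(t_1)\le6L$. Using the failure of (18), first for $S$ and then for $S\cup S_*$, we obtain
$$\begin{aligned}n\mathcal I(t_1)-n\mathcal I(t_S)&\le n\mathcal I(t_{S_*})-n\mathcal I(t_{S\cup S_*})+\varepsilon L/4\\&\le n\mathcal I(t_{S_*})-n\mathcal I(t)+\kappa|S_*\setminus S|+\varepsilon L/2\\&=\mathcal E_*-\mathcal E(\beta)+\kappa|T|+\varepsilon L/2\ <\ \kappa|T|-\varepsilon L/2.\end{aligned}$$
The left side is nonnegative, so $T\ne\emptyset$. Apply (16) and Lemma 3(a) at $\beta-\beta_T$, with $A=S$ and $v=\beta_T$. They give $\Lambda(\beta-\beta_T,\beta_T)\le\kappa|T|-\varepsilon L/4$ with the required probability.

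*Step 4: conclusion.* The number of supports with $|S\setminus S_0|\le\eta s$ is at most $2^s\{ep/(\eta s)\}^{\eta s}\le e^{\eta L+o(L)}$. Take $\eta=\min(c_1,1)/2$. By Steps 2 and 3, the expected contribution of $\{\mathcal E>\mathcal E_*+\varepsilon L\}$ to $Z$ is at most $e^{-c_2L}$ for some $c_2>0$. Markov's inequality and Step 1 with $\zeta=c_2/12$ prove (9). All the bounds are uniform in $\beta_0$.

Finally, $\mathcal E_*\le L$ and $\mathcal E(\beta)\ge\mathcal E_*+\kappa|S(\beta)\setminus S_0|$. Together with (8), these facts turn (9) into (10). □

*Proof of Corollary 1.* Since $s\le n$, we have $\log(p/s)\sim\log p$, and Assumption 4 holds. Since $\delta_n(L)\ge n^{-C}$, the choice $R_n=n^D$ is allowed. Apply the first inequality in (10) with a sufficiently small accuracy parameter. □

*Proof of Corollary 2.* We may assume that $\varepsilon\le1$. Let $j=|S_0\setminus S(\beta)|$ and $k=|S(\beta)\setminus S_0|$. Then $\|\beta-\beta_0\|^2\ge(j/s)(1+\varepsilon)\delta_n(L)^2$. Concavity and Lemma 1(c) give $n\mathcal I(\|\beta-\beta_0\|^2)\ge(1+\varepsilon/M)\kappa j$. Hence
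$$\mathcal E(\beta)-\mathcal E(\beta_0)\ge\kappa(k+\varepsilon j/M),$$
and (9) gives the first claim. For bounded $s$, take $\eta$ with $\eta s<1$. □

*Proof of Theorem 2.* We use a conditional first-moment argument, in the manner of the planting technique of Achlioptas and Coja-Oghlan (2008) and Mossel et al. (2023).

Put $L_*=s\log(p/s)$ and $t=(1-\varepsilon)^2\delta_*^2$. By Lemma 1(c), $n\mathcal I(t)\le(1-\varepsilon_1)L_*$ for some $\varepsilon_1>0$. For $|T|\le s$, define
$$R_T=\prod_{i=1}^n\frac{f_{t(1-|T|/s)}\big(y_i-\sqrt{t/s}\sum_{j\in T}x_{ij}\big)}{f_t(y_i)}.$$
The exact posterior probability of a set $S'$ of size $s$ is proportional to $R_{S'}$. The average $\bar R$ of these variables is the density of the data relative to the law under which the $y_i$ are i.i.d. $f_t$ and independent of the covariates. Hence $P(\bar R\le e^{-\eta L_*})\le e^{-\eta L_*}$ for every $\eta>0$.

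For $T\subset S_0$ we have $\log R_T=\ell_T(0)$. By concavity, its mean given $S_0$ is
$$n\mathcal I(t)-n\mathcal I((1-|T|/s)t)\le(|T|/s)\,n\mathcal I(t)\le(1-\varepsilon_1)|T|\log(p/s).$$
By Lemma 1(d) and a union bound, with probability tending to one, none of these $2^s$ variables exceeds its mean by more than $\eta L_*$.

Condition on $S_0$, the responses and the columns in $S_0$. Integrating out the other columns shows that $R_{S'}$ has conditional mean $R_{S'\cap S_0}$. At most a fraction $(s/p)^{|T|}$ of the sets $S'$ contain a given $T$. Fix $\xi>0$. On the preceding event, the part of $\bar R$ that comes from sets with $|S'\cap S_0|\ge\xi s$ has conditional mean at most $2^se^{-\varepsilon_1\xi L_*+\eta L_*}$. Take $\eta=\varepsilon_1\xi/4$. By Markov's inequality, the posterior probability of these sets tends to zero in probability.

Thus a draw $\beta'$ from the exact posterior satisfies $E(\beta_0^T\beta')^2=o(t^2)$. Put $\Sigma=E(\beta_0\beta_0^T\mid X,Y)$. Given the data, $\beta_0$ and $\beta'$ are i.i.d., so $E\|\Sigma\|_F^2=o(t^2)$. For $e=\hat\beta/\|\hat\beta\|$, with $e=0$ if $\hat\beta=0$, it follows that
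$$E(e^T\beta_0)^2=E\,e^T\Sigma e\le E\|\Sigma\|_F=o(t).$$
This proves the first claim. The second follows from $\|\hat\beta-\beta_0\|^2\ge t-(e^T\beta_0)^2$. For the third, take $\hat\beta$ to be the indicator vector of the selected set. □

*Proof of Theorem 3.* Choose $m$ with $m/\log n\to\infty$ and $m^2\log n=o(s\log(p/s))$. Choose $d_n\to\infty$ with $d_n\le\log p$ and $d_n^2s\log p=o(n)$. Fix $\eta\in(0,1)$ with $(1+\eta)^4\le1+\varepsilon$.

The first stage uses $n_1=\lfloor n/d_n\rfloor$ observations and $\kappa_1=d_n\log p$. Then $L_1=s\kappa_1=o(n_1)$ and $\log n=o(\kappa_1)$, so Theorem 1 applies with norm bound $n^D$. With probability tending to one, $\beta_0-\tilde\beta$ has at most $s_2=\lfloor(1+\eta)s\rfloor$ nonzero entries and norm at most $R=\delta_{n_1}(2L_1)$.

The second stage uses $n_2=n-n_1$ observations and $\kappa_2=(1+\eta)\log(p/s)$. Put $L_2=s_2\kappa_2$ and $\delta=\delta_{n_2}(L_2)$. For large $n$,
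$$1\le\frac{\mathcal I(R^2)}{\mathcal I(\delta^2)}=\frac{2L_1n_2}{L_2n_1}\le(\log p)^3.$$
Lemma 1(c) gives $0\le\log(R/\delta)=O(\log\log p)=o(\kappa_2)$. We can therefore apply Theorem 1 conditionally on the first stage. With probability tending to one,
$$n\mathcal I(\|\hat\beta-\beta_0\|^2)\le\frac n{n_2}(1+\eta)L_2\le(1+\varepsilon)s\log(p/s).$$
This proves the first assertion. The second follows from it, from (8) and from Theorem 2. □

*Proof of Proposition 1.* (a) We use the notation of the proof of Lemma 2, with $t'=0$. In $L^2(P\otimes dw)$,
$$\psi(w-\delta N)=\psi(w)-\delta N\psi'(w)+o(\delta).$$
Taking norms in $N$ gives $\sqrt g=(\psi^2+\delta^2\psi'^2)^{1/2}+o(\delta)=\psi+o(\delta)$ in $L^2(dw)$, where the last step uses dominated convergence. Therefore $\delta^{-1}(\sqrt\rho-1)\sqrt g\to-N\psi'$ in $L^2$, and $\rho\to1$ in measure with respect to $N^2\psi'^2\,dP\,dw$.

It follows that, for each $\xi>0$, the region $\{|\rho-1|>\xi\}$ contributes $o(\delta^2)$ to $\int(\sqrt\rho-1)^2d\mu$. By (15) with $y=1$, Lemma 1(a) and $\omega(\delta)=O(\delta^2)$, it also contributes $o(\delta^2)$ to $\int\chi(\rho)\,d\mu$. Since $\chi(x)\sim2(\sqrt x-1)^2$ as $x\to1$,
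$$\mathcal I(\delta^2)\sim2\delta^2\int\psi'^2=J\delta^2/2.$$

(b) Here $\mathcal I(\delta^2)=-\int g\log g$ with $g(w)=\Phi(w/\delta)-\Phi((w-1)/\delta)$. Use the symmetry about $1/2$ and substitute $w=\delta z$. We have $g(\delta z)\le\Phi(z)$ for $z\le0$, and $1-g(\delta z)\le2\Phi(-z)$ for $0\le z\le1/(2\delta)$. Dominated convergence gives $\mathcal I(\delta^2)\sim2K_0\delta$.

(c) This follows from Lemma 1(b). □
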